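# LoCoMem: The Limits of Local Training and Compression for Distributed Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

LoCoDL (Condat, Maranjyan and Richtárik, 2025) communicates with probability $p$ after each local step and compresses its messages. Above a threshold on $p$, it still converges at the rate of gradient descent. Its analysis uses only that the local steps are $q$-contractions. We determine how far this guarantee can be improved for such maps, in high dimension, by any algorithm that communicates at independent coin flips.

Without compression, the best mean-square rate is exactly $q^2$ for $p\ge\sigma:=\sqrt{1-q^2}$, and exactly $(1+\sigma)(1-p)^2/(1+\sigma-2p)$ for $p<\sigma$. With $n\ge2$ clients and worst-case independent unbiased compressors of variance $\omega$, the optimal iteration complexity is of order $\kappa+N/p$, where $\kappa=\frac{1+q}{1-q}$ and $N=(1+\omega/\sqrt n)\sqrt\kappa+\omega$. A new algorithm, LoCoMem, attains both results and removes the terms $\sqrt{\omega\kappa}$ and $\omega^2/n$ from the round complexity of LoCoDL. We also find the optimal error of every deterministic schedule, up to a factor depending only on $q$.

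The upper bounds cover smooth strongly convex minimization. The new lower bounds use contractions that are not gradient steps.

## 1 Introduction

Federated learning has two standard ways to save communication. With **Local Training (LT)**, clients take several steps between rounds. With **Communication Compression (CC)**, they send short random approximations of vectors. Condat et al. (2025) combined the two in LoCoDL and observed that, up to a threshold, neither slows down convergence. We ask where the true threshold lies, and what the best rate is below it.

### 1.1 Problem and Motivation

There are $n\ge2$ clients and a server. Client $i$ can evaluate a map $T_i:\mathbb R^d\to\mathbb R^d$, and the goal is to find
$$x^\star=\frac1n\sum_{i=1}^nT_i(x^\star).\tag{1}$$
In a variant, all clients can also evaluate a *shared* map $T_0$, and
$$x^\star=\frac12T_0(x^\star)+\frac1{2n}\sum_{i=1}^nT_i(x^\star).\tag{2}$$

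**Assumption 1.1 (contractions).** All maps are $q$-Lipschitz in the Euclidean norm, for a known $q\in(0,1)$.

We write
$$\kappa:=\frac{1+q}{1-q},\qquad \sigma:=\sqrt{1-q^2}=\frac{2\sqrt\kappa}{\kappa+1},\qquad r:=\frac{1-\sigma}{q}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
In particular, $1/\sqrt\kappa\le\sigma\le2/\sqrt\kappa$.

Suppose that $f_1,\dots,f_n,g$ are $L$-smooth and $\mu$-strongly convex with $\mu<L$, and let $\gamma=2/(L+\mu)$. Then $T_i=\mathrm{Id}-\gamma\nabla f_i$ and $T_0=\mathrm{Id}-\gamma\nabla g$ satisfy Assumption 1.1 with $\kappa=L/\mu$. Problem (2) becomes the minimization of $\frac1n\sum_if_i+g$, which is the problem solved by LoCoDL. It is also an instance of (1), with the maps $(T_0+T_i)/2$.

The proof of Condat et al. (2025, Theorem 3.1) uses the functions only through Assumption 1.1. With the compression parameters of Section 1.3, it gives the rate
$$\max\left(q^2,\ 1-\frac{p^2}{(1+\omega_{\rm av})(1+2\omega)}\right).\tag{3}$$
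We therefore study optimality in the class of contractions. This class also contains suitable forward steps for strongly monotone Lipschitz games and linear systems.

### 1.2 State of the Art

**Compression.** DIANA (Mishchenko et al., 2019) compresses differences from a learned memory. For smooth strongly convex functions and independent compressors, ADIANA (Li et al., 2020) needs $\mathcal O\big(((1+\omega/\sqrt n)\sqrt\kappa+\omega)\log\epsilon^{-1}\big)$ rounds. He et al. (2023) proved this bound and a matching lower bound for linear-span algorithms. The analysis relies on Nesterov acceleration and does not cover contractions. Compressed methods for variational inequalities (Beznosikov and Gasnikov, 2022; Beznosikov et al., 2023) do cover them, but without similarity their bounds are linear in $\kappa$.

**Local training.** Malinovsky et al. (2020) studied LT for fixed-point problems. Scaffnew (Mishchenko et al., 2022) uses coin flips and control variates. Its rate is $\max(q^2,1-p^2)$ (Condat and Richtárik, 2023). Hu and Huang (2023) sharpened its analysis for small $p$, and Zhang et al. (2023) extended it to variational inequalities. FedSplit (Pathak and Wainwright, 2020) uses local proximal steps instead.

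**Combining the two.** For large $n$, the uplink bounds of CompressedScaffnew (Condat et al., 2022), 5GCS-CC (Grudzień et al., 2023), LoCoDL and BiCoLoR (Condat et al., 2026) level off at $\sqrt{d\kappa}+d$ reals, up to logarithms. ADIANA reaches $\sqrt\kappa+d$.

**Lower bounds.** Chains split between clients bound the number of rounds (Arjevani and Shamir, 2015; Scaman et al., 2017). Park and Ryu (2022) give exact bounds for fixed-point problems on one machine. Joint bounds on local steps and rounds, such as those of Woodworth et al. (2021) and Dvinskikh et al. (2026) for stochastic problems, hold up to constants or logarithms. We know of no earlier exact rate for all values of $p$.

### 1.3 A General Class of Compressors and Algorithms

We use the compressors of Condat et al. (2025).

**Assumption 1.2 (compressors).** The compressors $\mathcal C_1,\dots,\mathcal C_n$ use fresh randomness in each round. For all $x_1,\dots,x_n$, they satisfy $\mathbb E\,\mathcal C_i(x_i)=x_i$ and
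$$\mathbb E\|\mathcal C_i(x_i)-x_i\|^2\le\omega\|x_i\|^2,\qquad \mathbb E\Big\|\frac1n\sum_i(\mathcal C_i(x_i)-x_i)\Big\|^2\le\frac{\omega_{\rm av}}n\sum_i\|x_i\|^2.$$

Without loss of generality, $\omega/n\le\omega_{\rm av}\le\omega$. For independent compressors, $\omega_{\rm av}=\omega/n$. Define
$$\Gamma:=1+\sqrt{\omega\,\omega_{\rm av}},\qquad N:=\Gamma\sqrt\kappa+\omega.$$
Since $\omega_{\rm av}\le\sqrt{\omega\,\omega_{\rm av}}$,
$$\omega_{\rm av}(1+\omega)\le\Gamma^2,\qquad 1+2\omega_{\rm av}\le2\Gamma.\tag{4}$$

**Algorithms.** At iteration $t=1,2,\dots$, each client evaluates its map at one point. Calls to $T_0$ are unrestricted. If $\theta^t=1$, each client then sends one compressed vector, and the server replies without restriction. If $\theta^t=0$, nothing is exchanged. Except in Theorem 4.3, the $\theta^t$ are independent Bernoulli variables of mean $p\in(0,1]$.

Queries, messages and the estimate $x^t$ are arbitrary measurable functions of the data seen so far and of a common random seed. The seed and the coins are jointly independent of the maps, and the seed may reveal future coins. There is no linear-span assumption.

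Let $G:=\max_i\|T_i(0)\|$. An algorithm **has rate $\tau$** if
$$\mathbb E\|x^t-x^\star\|^2\le C\tau^tG^2$$
for all $t$, all $d$, and all admissible maps and compressors, with $C$ independent of these. We call $1/(1-\tau)$ its *iteration complexity* and $p/(1-\tau)$ its *round complexity*. Multiplied by $\log(C/\epsilon)$, they bound the cost of reaching error $\epsilon G^2$.

### 1.4 Challenge and Contributions

Define
$$z(p):=\begin{cases}\dfrac{\sigma-p}{1-p},&p<\sigma,\\[1mm] 0,&p\ge\sigma,\end{cases}\qquad\qquad \tau^\star(p):=\frac{q^2}{1-z(p)^2}.$$
The function $\tau^\star$ is nonincreasing. For $p<\sigma$,
$$\tau^\star(p)=\frac{(1+\sigma)(1-p)^2}{1+\sigma-2p},\qquad \frac{1-\tau^\star(p)}p=\frac{2\sigma-p(1+\sigma)}{1+\sigma-2p}.\tag{5}$$
The last fraction decreases from $2\sigma/(1+\sigma)$ to $\sigma$ on $[0,\sigma]$. Hence, for all $p$,
$$\sigma\min(p,\sigma)\le1-\tau^\star(p)\le2p\sigma.\tag{6}$$

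Under Assumptions 1.1 and 1.2, we prove the following.

1. **The exact rate.** Without compression, the smallest possible rate for (1) is $\tau^\star(p)$. In particular, Scaffnew's threshold $p=\sigma$ cannot be lowered.
2. **The price of compression.** For every $p$, the optimal iteration complexity of (1) is $\Theta(\kappa+N/p)$.
3. **The threshold with a shared map.** For (2), the rate $q^2$ is attainable if $p\ge16N/\kappa$, and unattainable if $p<N/(36\kappa)$.
4. **Deterministic schedules.** For (1) without compression, we find the optimal error of every schedule fixed in advance, up to a factor depending only on $q$. None that skips communication infinitely often admits the rate $q^2$.

The usual hard instances are difficult either for computation or for communication. The exact rate requires an instance that mixes the two difficulties, and we build one on a binary tree.

*Table 1. Round complexity with independent compressors, up to constants. "Convex" means smooth and strongly convex.*

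| Method | Class covered by the proof | Round complexity |
|---|---|---|
| ADIANA | convex | $(1+\frac\omega{\sqrt n})\sqrt\kappa+\omega$ |
| 5GCS-CC | convex | $(1+\sqrt\omega+\frac\omega{\sqrt n})\sqrt\kappa+\omega$ |
| LoCoDL | contractions | $(1+\sqrt\omega+\frac\omega{\sqrt n})\sqrt\kappa+\omega+\frac{\omega^2}n$ |
| **LoCoMem** | contractions | $(1+\frac\omega{\sqrt n})\sqrt\kappa+\omega$ |

## 2 Proposed Algorithm LoCoMem

### 2.1 Principle: Giving Up Dual Feasibility

**Private control variates.** In LoCoDL, the control variates must have zero weighted sum. They move only by transmitted quantities, damped by $1/(1+2\omega)$, and this produces the term $\sqrt{\omega\kappa}$. We drop the constraint. Each client updates its control variate $s_i$ from exact local data and one noisy average.

**A memory that pays for the noise.** As in DIANA, clients compress differences from a memory $h_i$. Pulling the update towards this memory cancels the variance of the average. This device is the negative momentum of Allen-Zhu (2017), used for variational inequalities by Alacaoglu and Malitsky (2022) and Beznosikov and Gasnikov (2022).

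**Local steps that move the control variate.** Below the threshold, a local step keeps $s_i+\zeta x_i$ fixed, rather than $s_i$. Without compression and with $\rho=1$, the choice $\zeta=0$ gives Scaffnew. In the limit $p\to0$, $\zeta\to1$, the local steps solve the proximal problems of FedSplit. The optimal method lies between the two.

### 2.2 Description of LoCoMem

A bar denotes an average over clients. The server maintains $\bar h$ from the messages it receives.

**Algorithm 1 (LoCoMem).** The parameters are $\eta,\zeta,\rho,\chi$. Start from $x_i=s_i=h_i=0$. At iteration $t$:

1. Each client computes
$$\Delta_i:=\frac{T_i(x_i)-x_i+\eta s_i}{1+\eta\zeta},\qquad \hat x_i:=x_i+\Delta_i,\qquad \hat s_i:=s_i-\zeta\Delta_i.$$
2. If $\theta^t=0$, it sets $(x_i^+,s_i^+,h_i^+):=(\hat x_i,\hat s_i,h_i)$.
3. If $\theta^t=1$, it forms $e_i:=\hat x_i-\hat s_i-h_i$ and sends $d_i:=\mathcal C_i(e_i)$. The server broadcasts $y:=\bar h+\chi\bar d$, and the client sets
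$$x_i^+:=(1-\rho)\hat x_i+\rho y,\qquad s_i^+:=(1-\rho)\hat s_i+\rho(y-h_i-\chi e_i),\qquad h_i^+:=h_i+\frac{d_i}{1+\omega}.$$

## 3 Convergence and Complexity of LoCoMem

Bold letters denote $n$-tuples, with inner product $\langle\mathbf x,\mathbf s\rangle:=\frac1n\sum_i\langle x_i,s_i\rangle$, and $\mathbf 1x:=(x,\dots,x)$. For $|\zeta|\le1$, define the convex quadratic form
$$V_\zeta(\mathbf x,\mathbf s):=\|\mathbf x\|^2+2\zeta\langle\mathbf x,\mathbf s\rangle+\|\mathbf s\|^2=(1-\zeta^2)\|\mathbf x\|^2+\|\mathbf s+\zeta\mathbf x\|^2.\tag{7}$$

**Theorem 3.1 (linear convergence).** *Consider (1) under Assumptions 1.1 and 1.2. Given $p,\rho\in(0,1]$, set*
$$\chi:=\frac1{1+4\rho\omega_{\rm av}},\qquad \Lambda:=\rho(1-\chi)(1+\omega),\qquad \delta:=1-\tau^\star(p\rho),\qquad \beta:=\frac{\Lambda\delta}{1+\Lambda},$$
$$\tilde p:=\frac{p\rho+\beta}{1+\beta},\qquad \eta:=\max(\tilde p,\sigma),\qquad \zeta:=\frac{z(\tilde p)}\sigma,\qquad M:=\Lambda+\frac{(1+\omega)\beta}p.$$
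*Let $s_i^\star:=(x^\star-T_i(x^\star))/\eta$, $h_i^\star:=x^\star-s_i^\star$, and*
$$\Psi^t:=V_\zeta(\mathbf x^t-\mathbf 1x^\star,\mathbf s^t-\mathbf s^\star)+M\|\mathbf h^t-\mathbf h^\star\|^2.$$
*Then $\mathbb E\Psi^t\le\tau^t\Psi^0$, where*
$$\frac1{1-\tau}=\frac{1+\Lambda}{1-\tau^\star(p\rho)}+\frac{1+\omega}p.\tag{8}$$
*If $\omega=0$ and $\rho=1$, the conclusion holds with $\tau=\tau^\star(p)$.*

We have $\zeta<1$, $\|x^\star\|\le G/(1-q)$ and $\|\eta s_i^\star\|\le2G/(1-q)$. By (7), LoCoMem with output $x_1^t$ therefore has rate $\tau$.

**Corollary 3.2.** *In the setting of Theorem 3.1:*

*(a) With $\rho=1/\Gamma$, the iteration complexity is at most $5\kappa+6N/p$. If also $p=\min(1,N/\kappa)$, the round complexity is at most $11N$.*

*(b) With $\rho=1$, for every $p$,*
$$\frac1{1-\tau}\le\frac{1+(4\omega_{\rm av}+2\sigma)(1+\omega)}{1-\tau^\star(p)}.$$

*Proof.* We have $\Lambda\le4\rho^2\omega_{\rm av}(1+\omega)$. In (a), this is at most 4 by (4), and (6) gives $1/\delta\le\kappa+\Gamma\sqrt\kappa/p$. In (b), use $1/p\le2\sigma/\delta$ in (8). ∎

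Take independent rand-$k$ compressors, for which $\omega=d/k-1$, with $k=\lceil d/\sqrt n\rceil$. Part (a) gives an uplink complexity of $\mathcal O\big((1+d/\sqrt n)\sqrt\kappa+d\big)$ reals per client. This is the complexity of ADIANA, now valid for all contractions.

Part (b) controls the leading constant. Suppose that the compressors are independent, $n,\kappa\to\infty$, and $\omega=o(\sqrt{\min(n,\kappa)})$. Then compression costs only a factor $1+o(1)$, uniformly in $p$. If also $p=o(\sigma)$, then by (5) the round complexity is
$$(1+o(1))\,\sqrt\kappa/4.$$

**Remark 3.3.** For linear-span algorithms and even $n$, the constant $1/4$ is optimal even for convex quadratics, without compression and with unlimited local work. This follows from the classical split chain (Arjevani and Shamir, 2015; Scaman et al., 2017). On $\ell^2$, with $x_0\equiv1$, give half of the clients
$$\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{j\ge1\text{ odd}}(x_j-x_{j-1})^2,$$
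and give the others the same expression with even $j$. The minimizer is $x_j^\star=r^j$. After $R$ rounds, only the first $R+1$ coordinates can be nonzero. The relative squared error is thus at least $r^{2R+2}$, and $\log r^{-2}\sim4/\sqrt\kappa$.

### 3.1 The Case of a Shared Map

With compression, the rate in (8) is always somewhat larger than $q^2$. LoCoDL keeps exactly $q^2$ by using $T_0$ to move a common anchor $y$. We combine that idea with private control variates.

**Algorithm 2.** Set $\rho:=1/(1+2\omega_{\rm av})$, $\nu:=\min(\rho,1-\rho)$ and $\eta:=p\rho/2$. Clients store $x_i,s_i,h_i$ and identical copies of $y,v$, all initially zero. At iteration $t$, they compute
$$\hat x_i:=T_i(x_i)+\eta s_i,\qquad \hat y:=T_0(y)+\eta v.$$
By default, $x_i^+:=\hat x_i$, $y^+:=\hat y$, and the other variables do not change. If $\theta^t=1$, a common fair coin selects one of two kinds of round.

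- *Consensus round.* Send $d_i:=\mathcal C_i(\hat x_i-\hat y-s_i+h_i)$. With $m:=\frac12(\bar d-\bar h-v)$ and $c_i:=\hat x_i-\hat y-m$, set
$$x_i^+:=\hat x_i-\rho c_i,\qquad s_i^+:=s_i-\rho c_i,\qquad y^+:=\hat y+\rho m,\qquad v^+:=v+\rho m.$$
- *Memory round.* Send $d_i:=\mathcal C_i(s_i-h_i)$, and set
$$s_i^+:=(1-\nu)s_i+\nu h_i,\qquad h_i^+:=h_i+d_i/(1+\omega).$$

**Theorem 3.4 (no loss in the rate).** *For (2) under Assumptions 1.1 and 1.2, Algorithm 2 has rate $\max(q^2,1-1/Q)$, where*
$$Q:=\frac{32\Gamma^2}{p^2}+\frac{2(1+\omega)}p.$$
*In particular, it has rate $q^2$ whenever $p\ge16N/\kappa$.*

For independent compressors with $\omega=\sqrt n\le\sqrt\kappa$, this threshold is of order $1/\sqrt\kappa$. The threshold in (3) is of order $n^{1/4}/\sqrt\kappa$.

## 4 Lower Bounds

**Theorem 4.1 (the exact rate).** *Let $n\ge2$, $q\in(0,1)$, $p\in(0,1]$ and $t\ge1$, and let $d$ be large enough. For every algorithm for (1), even with unlimited messages in each round, there are $q$-Lipschitz maps with $G\le1$ such that*
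$$\mathbb E\|x^t-x^\star\|^2\ge\frac{1-\sigma}{16}\,\tau^\star(p)^t.$$

Together with Theorem 3.1, this identifies $\tau^\star(p)$ as the smallest rate without compression.

**Theorem 4.2 (the price of compression).** *Let $n\ge2$ and $\omega/n\le\omega_{\rm av}\le\omega$. If an algorithm for (1) or (2) has rate $\tau$ under Assumptions 1.1 and 1.2, then*
$$1-\tau\le36p/N.$$
*When $\omega_{\rm av}=\omega/n$, this holds even if only independent compressors are admitted.*

For (1), Theorem 4.1 also gives $1-\tau\le\sigma^2\le4/\kappa$. Thus Corollary 3.2(a) is optimal up to an absolute constant. For (2), the rate $q^2$ requires $p\ge N\sigma^2/36\ge N/(36\kappa)$, so the threshold in Theorem 3.4 has the optimal order.

**Theorem 4.3 (deterministic schedules).** *Consider (1) under Assumption 1.1. Suppose that communication takes place exactly at iterations $t_1<\dots<t_R=t$, fixed in advance. With $t_0:=0$ and $K_j:=t_j-t_{j-1}$, put*
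$$\lambda_K:=\frac{r+r^K}{1+r^{K+1}},\qquad \mathcal P:=\prod_{j=1}^R\lambda_{K_j}^2.$$

*(a) An algorithm that sends two uncompressed vectors per client and round achieves $\|x^t-x^\star\|^2\le C_q\mathcal PG^2$, where $C_q$ depends only on $q$.*

*(b) For $d$ large enough, every algorithm, even with unlimited messages, has an instance with $G\le1$ and $\mathbb E\|x^t-x^\star\|^2\ge q^2\mathcal P/2$.*

*(c) We have $\mathcal P\ge q^{2t}\big(1-(1-q)^2\big)^{-(t-R)}$.*

Each communication skipped by a deterministic schedule thus costs at least a fixed factor. Coin flips, in contrast, skip a fraction $1-\sigma$ of them with no loss in the rate.

## 5 Conclusion

For high-dimensional contractions and coin-flip communication, the rate of local training is now known exactly without compression. With compression, the complexity is known up to absolute constants.

Three questions remain open. The first is the exact rate with compression. The second is whether a random schedule other than independent coin flips can keep the rate $q^2$ at a frequency below $\sigma$. The third is the exact trade-off for gradients of convex functions, where Nesterov acceleration is available and Theorems 4.1–4.3 do not apply. Our comparison with LoCoDL concerns guarantees only, as we have run no experiments.

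# Appendix

## A Proof of Theorem 3.1

We replace each variable by its difference from its starred value, with $y^\star=x^\star$. Since $\bar s^\star=0$, the formulas of Steps 2 and 3 are unchanged. Step 1 gives $\hat x_i-\eta\hat s_i=T_i(x_i)$ in the original variables, and $x^\star-\eta s_i^\star=T_i(x^\star)$. In the shifted variables, therefore,
$$\|\hat{\mathbf x}-\eta\hat{\mathbf s}\|\le q\|\mathbf x\|,\qquad \hat{\mathbf s}+\zeta\hat{\mathbf x}=\mathbf s+\zeta\mathbf x.\tag{9}$$

**Lemma A.1 (one local step).** *Let $\eta\in[\sigma,1]$, $|\zeta|<1$ and $\zeta':=(\zeta-\eta)/(1-\eta\zeta)$. Then*
$$V_{\zeta'}(\hat{\mathbf x},\hat{\mathbf s})\le\frac{q^2}{1-\eta^2\zeta^2}V_\zeta(\mathbf x,\mathbf s).$$

*Proof.* Comparing coefficients gives
$$(1-\eta^2\zeta^2)V_{\zeta'}(\hat{\mathbf x},\hat{\mathbf s})=(1-\zeta^2)\|\hat{\mathbf x}-\eta\hat{\mathbf s}\|^2+(1-\eta^2)\|\hat{\mathbf s}+\zeta\hat{\mathbf x}\|^2.$$
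Apply (9), the inequality $1-\eta^2\le q^2$, and (7). ∎

Condition on the past and on $\theta^t=1$. Put
$$\mathbf b:=\hat{\mathbf x}-\hat{\mathbf s},\qquad \mathbf a:=\mathbf h+\chi\mathbf e=(1-\chi)\mathbf h+\chi\mathbf b,\qquad \xi:=\bar d-\bar e.$$
Then $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le\omega_{\rm av}\|\mathbf e\|^2$, and
$$(\mathbf x^+,\mathbf s^+)=(1-\rho)(\hat{\mathbf x},\hat{\mathbf s})+\rho(\mathbf 1\bar a,\mathbf 1\bar a-\mathbf a)+\rho\chi(\mathbf 1\xi,\mathbf 1\xi).$$
The tuples $\mathbf 1\bar a$ and $\mathbf 1\bar a-\mathbf a$ are orthogonal, so $V_\zeta$ of this pair equals $\|\mathbf a\|^2$. Also, $V_\zeta(\mathbf 1\xi,\mathbf 1\xi)\le4\|\xi\|^2$. Write $\hat V:=V_\zeta(\hat{\mathbf x},\hat{\mathbf s})$. By convexity,
$$\mathbb EV_\zeta(\mathbf x^+,\mathbf s^+)\le(1-\rho)\hat V+\rho\|\mathbf a\|^2+4\rho^2\chi^2\omega_{\rm av}\|\mathbf e\|^2.$$
Now $\|\mathbf a\|^2=(1-\chi)\|\mathbf h\|^2+\chi\|\mathbf b\|^2-\chi(1-\chi)\|\mathbf e\|^2$ and $1-\chi=4\rho\chi\omega_{\rm av}$. The terms in $\mathbf e$ cancel, leaving
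$$\mathbb EV_\zeta(\mathbf x^+,\mathbf s^+)\le(1-\rho)\hat V+\rho\chi\|\mathbf b\|^2+\rho(1-\chi)\|\mathbf h\|^2.$$
With $\alpha:=1/(1+\omega)$, we also have
$$\mathbb E\|\mathbf h^+\|^2\le\|\mathbf h+\alpha\mathbf e\|^2+\alpha^2\omega\|\mathbf e\|^2=(1-\alpha)\|\mathbf h\|^2+\alpha\|\mathbf b\|^2.\tag{10}$$

Average over the coin and use $pM\alpha=p\rho(1-\chi)+\beta$:
$$\mathbb E\Psi^+\le(1-p\rho)\hat V+(p\rho+\beta)\|\mathbf b\|^2+(M-\beta)\|\mathbf h\|^2.$$
Since $\|\mathbf b\|^2=V_{-1}(\hat{\mathbf x},\hat{\mathbf s})$, the first two terms equal $(1+\beta)V_{(1-\tilde p)\zeta-\tilde p}(\hat{\mathbf x},\hat{\mathbf s})$.

This index is $\zeta'$. If $\tilde p\ge\sigma$, both equal $-\tilde p$. Otherwise $\eta=\sigma$ and $1-\tilde p=(1-\sigma)/(1-\sigma\zeta)$, so both equal $(\zeta-\sigma)/(1-\sigma\zeta)$. In both cases $\eta\zeta=z(\tilde p)$, and Lemma A.1 yields
$$\mathbb E\Psi^+\le(1+\beta)\tau^\star(\tilde p)V_\zeta(\mathbf x,\mathbf s)+(M-\beta)\|\mathbf h\|^2.\tag{11}$$

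Because $\tilde p\ge p\rho$,
$$(1+\beta)\tau^\star(\tilde p)\le1-\delta+\beta=1-\frac\delta{1+\Lambda}\le\tau.$$
The definitions give $M=\beta/(1-\tau)$, so $M-\beta=\tau M$. Thus $\mathbb E\Psi^+\le\tau\Psi$, and iterating proves the claim. If $\omega=0$ and $\rho=1$, then $\beta=M=0$ and $\tilde p=p$, so (11) gives the rate $\tau^\star(p)$. ∎

## B Proof of Theorem 3.4

Let $s_i^\star=h_i^\star:=(x^\star-T_i(x^\star))/\eta$ and $v^\star:=(x^\star-T_0(x^\star))/\eta$. By (2), $\bar s^\star+v^\star=0$. We may again shift all variables without changing the formulas of the two rounds.

We use the product space of Condat et al. (2025). Write $X:=(\mathbf x,y)$ and $Z:=(\mathbf s,v)$, with $\|X\|^2:=\|\mathbf x\|^2+\|y\|^2$. The orthogonal projector $P$ onto consensus replaces every entry of $X$ by $(\bar x+y)/2$. Let $W:=\mathrm{Id}-P$. Then
$$\|\hat X-\eta Z\|\le q\|X\|,\qquad \|\hat{\mathbf x}-\mathbf 1\hat y\|^2\le2\|W\hat X\|^2.\tag{12}$$

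**Consensus round.** Let $\xi$ be the average compression error, and let $F:=W\hat X+PZ$. The round subtracts $\rho\big(F-\frac12(\mathbf 1\xi,\xi)\big)$ from both $\hat X$ and $Z$. Since $\langle\hat X+Z,F\rangle=\|F\|^2+\langle\hat X,Z\rangle$,
$$\mathbb E\big[\|X^+\|^2+\|Z^+\|^2\big]=\|\hat X\|^2+\|Z\|^2-2\rho\langle\hat X,Z\rangle-2\rho(1-\rho)\|F\|^2+\rho^2\mathbb E\|\xi\|^2.$$
By (12) and $\|W\hat X\|\le\|F\|$,
$$\mathbb E\|\xi\|^2\le4\omega_{\rm av}\|F\|^2+2\omega_{\rm av}\|\mathbf s-\mathbf h\|^2.$$
As $2\rho^2\omega_{\rm av}=\rho(1-\rho)$, the last two terms of the equality total at most $\rho(1-\rho)\|\mathbf s-\mathbf h\|^2$.

**Memory round.** Since $\nu(1-\nu)=\rho(1-\rho)$,
$$\|\mathbf s^+\|^2=(1-\nu)\|\mathbf s\|^2+\nu\|\mathbf h\|^2-\rho(1-\rho)\|\mathbf s-\mathbf h\|^2.$$
Inequality (10) holds with $\mathbf s$ in place of $\mathbf b$.

**Combining the rounds.** Set $M:=(1+\omega)(\nu+\eta^2/p)$ and $\Psi:=\|X\|^2+\|Z\|^2+M\|\mathbf h\|^2$. Each kind of round has probability $p/2$, so the terms in $\mathbf s-\mathbf h$ cancel. Using $\frac p2(M\alpha-\nu)=\eta^2/2$ and then (12),
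$$\begin{aligned}\mathbb E\Psi^+&\le\|\hat X-\eta Z\|^2+(1-\eta^2)\|Z\|^2+M\|\mathbf h\|^2+\tfrac{\eta^2}2\big(\|\mathbf s\|^2-\|\mathbf h\|^2\big)\\&\le q^2\|X\|^2+\big(1-\tfrac{\eta^2}2\big)\|Z\|^2+\big(M-\tfrac{\eta^2}2\big)\|\mathbf h\|^2.\end{aligned}$$
We have $\nu\le2\rho(1-\rho)=4\rho^2\omega_{\rm av}$. By (4),
$$\frac2{\eta^2}=\frac{8(1+2\omega_{\rm av})^2}{p^2}\le Q,\qquad \frac{2M}{\eta^2}\le\frac{32\omega_{\rm av}(1+\omega)}{p^2}+\frac{2(1+\omega)}p\le Q.$$
This proves the rate. If $p\ge16N/\kappa$, each term of $Q$ is at most $\kappa/8$. Hence $1/Q\ge4/\kappa\ge\sigma^2$. ∎

## C From Linear Examples to All Algorithms

Let $H$ be a real Hilbert space with a countable orthonormal basis $\mathcal B$, partitioned into finite *blocks*. For $I\subset\mathcal B$, let $P_I$ be the projector onto its span, and let $\operatorname{cl}I$ be the union of the blocks that meet $I$. Fix two objects:

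- an orthogonal projector $\Pi$ that maps the span of each block into itself;
- an affine map $A(x)=qSx+o$, with $\|S\|\le1$ and $\|o\|\le1$, such that $o$ and every $Sb$, $b\in\mathcal B$, have finite support.

Let $u$ be the fixed point of $\Pi A$. Given a schedule $(\theta^k)$, define $I^0:=\emptyset$ and
$$\hat I^k:=I^{k-1}\cup\operatorname{supp}o\cup\bigcup_{b\in I^{k-1}}\operatorname{supp}(Sb),\qquad I^k:=\begin{cases}\operatorname{cl}\hat I^k,&\theta^k=1,\\ \hat I^k,&\theta^k=0.\end{cases}$$
Finally, put $\mathcal R_t:=\|u-P_{\operatorname{cl}I^t}u\|^2$.

**Lemma C.1.** *Fix $n\ge2$, $t$, and any law of the schedule. For $d$ large enough, every algorithm has an instance of (1), with $q$-Lipschitz maps and $G\le1$, on which $\mathbb E\|x^t-x^\star\|^2\ge\frac12\mathbb E\mathcal R_t$. This holds with unlimited messages, and even if $x^t$ uses the data of all clients.*

The proof hides undiscovered coordinates by a random rotation and a dead zone, as in Woodworth and Srebro (2016) and Carmon et al. (2020).

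*Proof.* It suffices to obtain the bound $\mathbb E\mathcal R_t$ up to an arbitrarily small additive error.

**Truncation.** Take a finite union of blocks $\mathcal B'$ that contains $\operatorname{cl}I^t$ for all $2^t$ schedules. Restrict to its span and replace $S$ by $P_{\mathcal B'}S$. The sets $I^k$, $k\le t$, are unchanged. The fixed point moves by at most $\|u-P_{\mathcal B'}u\|/(1-q)$, which can be made arbitrarily small. We may thus assume $D:=\dim H<\infty$.

**The instance.** Let $\Pi^\perp:=\mathrm{Id}-\Pi$, and define isometries $J_i:H\to H^3$ by
$$J_ix:=\Big(\Pi x,\ \cos\tfrac{2\pi i}n\,\Pi^\perp x,\ \sin\tfrac{2\pi i}n\,\Pi^\perp x\Big).$$
Their average is $x\mapsto(\Pi x,0,0)$. Hence $\tilde u:=(u,0,0)$ is the fixed point of $\frac1n\sum_iJ_iAJ_i^\top$. If $b,b'$ lie in different blocks, then $J_ib\perp J_lb'$ for all $i,l$.

Let $U:H^3\to\mathbb R^d$ be a uniformly random linear isometry, and let $U_i:=UJ_i$. Write $[x]$ for the projection of $x$ onto the centered ball of radius $B:=\|u\|+1$. Let $\phi$ soft-threshold each coordinate in $\mathcal B$ at level $\varepsilon$. Define
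$$T_i(x):=U_iA\big(\phi(U_i^\top[x])\big).$$
These maps are $q$-Lipschitz, and $\|T_i(0)\|=\|o\|\le1$. Their average moves $U\tilde u$ by at most $\varepsilon\sqrt D$, so
$$\|x^\star-U\tilde u\|\le\varepsilon\sqrt D/(1-q).\tag{13}$$
For small $\varepsilon$, $x^\star$ lies in the ball. We may then assume that the output does too.

**An idealized run.** Answer the query $x$ of client $i$ at iteration $k$ by
$$U_iA\big(\phi(P_{I^{k-1}}U_i^\top[x])\big).$$
This answer depends only on $x$ and the vectors $U_ib$ with $b\in\hat I^k$.

Condition on the seed and the schedule. Let $k'\le k$ be the last communication time, with $k'=0$ if there is none. By induction, the data of client $i$ after iteration $k$ depend only on the restriction of $U$ to
$$\operatorname{span}\big(\{J_ib:b\in I^k\}\cup\{J_lb:b\in I^{k'},\ 1\le l\le n\}\big).$$
If $b\notin I^k$, then $J_ib$ is orthogonal to this space, because $I^{k'}\subset I^k$ is a union of blocks. Given the restriction, $U_ib$ is therefore uniform on the unit sphere of a subspace of dimension at least $d-3D$. The next query $x$ satisfies
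$$\mathbb E\langle U_ib,[x]\rangle^2\le B^2/(d-3D).$$
By Markov's inequality and a union bound, all these inner products have absolute value at most $\varepsilon$, except with probability at most
$$\varepsilon':=\frac{ntDB^2}{\varepsilon^2(d-3D)}.$$
Outside this exceptional event, $\phi$ annihilates the omitted coordinates. By induction, the idealized and true runs then coincide.

**The error.** The idealized output depends only on $U$ restricted to $(P_{\operatorname{cl}I^t}H)^3$. The component of $\tilde u$ orthogonal to this space has squared norm $\mathcal R_t$, and its image under $U$ has conditional mean zero. So $\mathbb E\|x^t-U\tilde u\|^2\ge\mathbb E\mathcal R_t$ in the idealized run.

By (13), passing to the true run and to $x^\star$ loses at most $4B^2\varepsilon'+4B\varepsilon\sqrt D/(1-q)$. Choose $\varepsilon$ small, then $d$ large. The bound holds on average over $U$, hence for some $U$. ∎

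## D Proof of Theorem 4.1

Write $z:=z(p)$, $\tau:=\tau^\star(p)$, and
$$c:=\sqrt{\frac\sigma{\sigma+z}},\qquad s:=\sqrt{\frac z{\sigma+z}}.$$
Take one block $\{a_w,b_w\}$ for each finite binary word $w$. Let $\Pi$ project onto the closed span of the unit vectors $e_w:=c\,a_w+s\,b_w$. Set
$$o:=a_\emptyset,\qquad Sa_w:=a_{w0},\qquad Sb_w:=r\,b_w+\sqrt{1-r^2}\,a_{w1}.$$
The images of the basis vectors are orthonormal, so $\|S\|=1$. An edge $w\to w0$ can be crossed by local computation. An edge $w\to w1$ needs $b_w$, which only communication reveals.

**The fixed point.** We have
$$\Pi Se_w=s^2r\,e_w+c^2e_{w0}+cs\sqrt{1-r^2}\,e_{w1}.$$
Write $u=\sum_wu_we_w$. The identities $qr=1-\sigma$ and $1-r^2=2\sigma/(1+\sigma)$ hold, and the first gives $1-qrs^2=c^2(1+z)$. The equation $u=\Pi A(u)$ thus yields
$$u_\emptyset=\frac1{c(1+z)}\ge\frac12,\qquad u_{w0}^2=\ell_0u_w^2,\qquad u_{w1}^2=\ell_1u_w^2,$$
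where
$$\ell_0:=\frac{q^2}{(1+z)^2},\qquad \ell_1:=\frac{2z(1-\sigma)}{(1+z)^2}.$$

**The frontier.** Call $w$ *reached* at time $k$ if $a_w\in I^k$. Then $\operatorname{cl}I^k$ consists of the blocks of the reached words. The *frontier* consists of the unreached words whose parent is reached. At time 0, it is the root alone.

A frontier word $w1$ is *blocked* if $b_w\notin I^k$. All other frontier words are *ready*, and these are exactly the words newly reached at the next iteration. Let $X_k$ and $Y_k$ be the sums of $u_w^2$ over ready and blocked words, respectively. Then $X_0=u_\emptyset^2$, $Y_0=0$, $\mathcal R_t\ge X_t+Y_t$, and
$$X_{k+1}=\ell_0X_k+\theta^{k+1}(Y_k+\ell_1X_k),\qquad Y_{k+1}=(1-\theta^{k+1})(Y_k+\ell_1X_k).$$

If $p\ge\sigma$, then $z=\ell_1=0$, and $\mathcal R_t\ge X_t=q^{2t}=\tau^t$.

If $p<\sigma$, put $m:=(1+z)/(1-\sigma)\ge1$. From $p=(\sigma-z)/(1-z)$ we get
$$p+(1-p)m=\frac{1+\sigma}{1-z}=m\tau,\qquad \ell_0+\ell_1m\tau=\frac{q^2}{(1+z)^2}\Big(1+\frac{2z}{1-z}\Big)=\tau.$$
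Therefore
$$\mathbb E[X_{k+1}+mY_{k+1}\mid\theta^1,\dots,\theta^k]=\ell_0X_k+m\tau(Y_k+\ell_1X_k)=\tau(X_k+mY_k).$$
It follows that
$$\mathbb E\mathcal R_t\ge\frac{u_\emptyset^2}m\,\tau^t\ge\frac{1-\sigma}8\,\tau^t.$$
In both cases, Lemma C.1 completes the proof. ∎

## E Proof of Theorem 4.2

We use compressors that erase information, following the approach of He et al. (2023).

Call the first $m\ge2$ clients *active*. Their total weight is $w=m/n$ in (1), and $w=m/(2n)$ in (2). Let
$$q':=\frac{wq}{1-q+wq},\qquad \kappa':=\frac{1+q'}{1-q'}=1+w(\kappa-1)\ge\max(1,w\kappa).$$
Given $q'$-Lipschitz maps $T'_1,\dots,T'_m$, set $T_i:=(q/q')T_i'$ for active clients. Set all other maps, including $T_0$, equal to $q\,\mathrm{Id}$. All maps are $q$-Lipschitz, and the fixed-point equation reduces to $x=\frac1m\sum_iT_i'(x)$.

Suppose that messages of active clients get through only at independent random times of probability $p'$, determined without reference to the maps. Using the common seed and unlimited messages at those times, the active clients can simulate the server and all other clients. Theorem 4.1 for $(m,q',p')$ and (6) then give
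$$1-\tau\le4p'/\sqrt{\kappa'}.\tag{14}$$

First take $m=n$, identity compressors and $p'=p$. Since $\kappa'\ge\kappa/2$, we get $1-\tau\le12p/\sqrt\kappa$. This settles the case $\omega=0$.

If $\omega>0$, split the clients into consecutive groups of size $k:=\lfloor n\omega_{\rm av}/\omega\rfloor\ge1$, the last possibly smaller. Independently for each group and round, all compressors in the group multiply their input by $1+\omega$ with probability $1/(1+\omega)$, and output zero otherwise. Each is unbiased with relative variance $\omega$. The variance of the average is
$$\frac\omega{n^2}\sum_{\text{groups }\mathcal G}\Big\|\sum_{i\in\mathcal G}x_i\Big\|^2\le\frac{\omega k}{n^2}\sum_i\|x_i\|^2,$$
so Assumption 1.2 holds. If $\omega_{\rm av}=\omega/n$, then $k=1$ and the compressors are independent.

Take $m:=\min(n,k+1)\ge n\omega_{\rm av}/\omega$. The active clients meet at most two groups, so $p'\le2p/(1+\omega)$. Also, $\kappa'\ge\max\big(1,\kappa\omega_{\rm av}/(2\omega)\big)$. By (14),
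$$1-\tau\le\frac{12p}{\max\big(\omega,\sqrt{\omega\,\omega_{\rm av}\kappa}\big)}.$$
Since $N=\sqrt\kappa+\sqrt{\omega\,\omega_{\rm av}\kappa}+\omega$, the two bounds give $1-\tau\le36p/N$. ∎

## F Proof of Theorem 4.3

Write $\sigma=\tanh\varphi$, so that $q=1/\cosh\varphi$ and $r=e^{-\varphi}$.

**(a)** In a phase of length $K$, apply Step 1 of Algorithm 1 with $\eta=\sigma$. At step $k=0,\dots,K-1$, use
$$\zeta_k:=\tanh\psi_k,\qquad \psi_k:=\Big(\frac{K-1}2-k\Big)\varphi.$$
By the addition formula for $\tanh$, $\zeta_k'=\zeta_{k+1}$. In shifted variables, Lemma A.1 bounds the final $V_{\zeta_K}$ by the initial $V_{\zeta_0}$ times
$$\prod_{k=0}^{K-1}\frac{q^2}{1-\sigma^2\zeta_k^2}=\prod_{k=0}^{K-1}\frac{\cosh^2\psi_k}{\cosh\psi_{k-1}\cosh\psi_{k+1}}=\frac{\cosh^2\frac{(K-1)\varphi}2}{\cosh^2\frac{(K+1)\varphi}2}=\lambda_K^2.\tag{15}$$
At the end of the phase, the clients send $x_i$ and $s_i$, and set
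$$x_i^+:=\bar x+\zeta_K\bar s,\qquad s_i^+:=s_i-\bar s+\zeta_K(x_i-\bar x).$$
This update fixes the starred values. Split $\mathbf x$ and $\mathbf s$ into their means and centered parts. By (7) and the symmetry of $V_\zeta$ in its two arguments,
$$V_0(\mathbf x^+,\mathbf s^+)\le V_{\zeta_K}(\mathbf x,\mathbf s).$$
Every phase starts with equal $x_i$ and $\bar s=0$, so $V_{\zeta_0}=V_0$ there. Consequently,
$$\|x^t-x^\star\|^2\le\mathcal P\big(\|x^\star\|^2+\|\mathbf s^\star\|^2\big)\le\frac{1+4/\sigma^2}{(1-q)^2}\,\mathcal PG^2.$$

**(b)** Extend the schedule by $K_j=1$ for $j>R$. In Lemma C.1, take the basis $a_1,a_2,\dots$, with blocks $\{a_k:t_{j-1}<k\le t_j\}$. Set $Sa_k:=a_{k+1}$ and $o:=qa_1$. For a block of length $K=K_j$, let
$$y_k:=\frac{r^k+r^{K+1-k}}{1+r^{K+1}},\qquad 0\le k\le K+1.$$
Define $u_0:=1$ and $u_{t_{j-1}+k}:=u_{t_{j-1}}y_k$ for $1\le k\le K$. Since $\lambda_1=q$, the vector $u:=\sum_{k\ge1}u_ka_k$ has finite norm. Let $\Pi$ project onto the closed span of the restrictions of $u$ to the blocks.

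We have $y_0=1$ and $y_k=y_{K+1-k}$. Because $r+1/r=2/q$, also $y_k=\frac q2(y_{k-1}+y_{k+1})$. Hence
$$\sum_{k=1}^Ky_k^2=\frac q2\sum_{k=1}^Ky_k(y_{k-1}+y_{k+1})=q\sum_{k=1}^Ky_ky_{k-1}.$$
This says that $A(u)-u$ is orthogonal to $u$ on each block, so $\Pi A(u)=u$.

Here $I^k=\{a_1,\dots,a_k\}$, and $y_K=\lambda_K$. Thus $\mathcal R_t\ge u_{t+1}^2=q^2\mathcal P$, and Lemma C.1 applies.

**(c)** In (15), at least $K-1$ of the $\zeta_k$ satisfy $|\zeta_k|\ge\tanh(\varphi/2)=1/\sqrt\kappa$. Since $\sigma^2/\kappa=(1-q)^2$,
$$\lambda_K^2\ge q^{2K}\big(1-(1-q)^2\big)^{-(K-1)}.$$
Multiplying over the phases gives the claim. ∎
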